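# K-Containment: The Exact Condition for k-Secure Network Publication against Subgraph Attacks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheng, Fu and Liu introduced $k$-security to protect the nodes and links of a published network. They proved that $k$-isomorphism is sufficient for it, that it is necessary when the published graph has at most $k$ components, and that optimal anonymization is NP-hard. We work in the model of their proofs: the adversary matches subgraphs, guesses uniformly and independently among the matches, and asks whether two targets are joined by a path. We remove the restriction on components. A graph is $k$-secure if and only if each of its components embeds in at least $k$ of its components.

This condition lets us determine the worst-case number of edge edits needed on $n$ vertices. For fixed maximum degree $\Delta$ and $2\le k\le n/\log^3 n$, it is $\Theta(\sqrt{kn})$ for forests ($\Delta\ge3$) and $\Theta(k^{1/3}n^{2/3})$ for planar graphs ($\Delta\ge4$). In both classes, $k$-isomorphism can require $\Omega(n/\log n)$ edits. Finally, for all fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to tell graphs that need no edits from graphs that need $n^{2-\varepsilon}$ edits, or $n^{2/3-\varepsilon}$ edits among planar graphs of maximum degree 5. Both exponents are optimal.

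## Categories and Subject Descriptors

G.2.2 [**Discrete Mathematics**]: Graph Theory

## General Terms

Algorithms, Security, Theory

## Keywords

network publication, structural attack, $k$-security, universal graphs, inapproximability

## 1. INTRODUCTION

Records of who writes to whom, or who works with whom, are useful to analysts and sensitive for the people involved. Deleting the names is not enough to protect them, because a pattern of connections can identify a person [1]. A publisher therefore edits the graph before releasing it. To edit as little as possible, the publisher must know which graphs meet the privacy requirement. We answer this question for the $k$-security requirement of Cheng, Fu and Liu [6], and then study how far an input can be from such a graph.

### 1.1 Adversary knowledge

As in [6], the adversary holds a *neighborhood attack graph* (NAG) for each target. This is a connected graph of any size with one marked vertex. The knowledge may be partial, so a NAG is matched as a subgraph that need not be induced.

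*Example 1.* Let the published graph consist of $k\ge2$ triangles and one path on three vertices. It is not $k$-isomorphic, and every automorphism fixes the middle vertex of the path. Yet a NAG that matches the path also matches every triangle, so no NAG singles the path out. We shall see that this graph is $k$-secure. □

### 1.2 Targets of Protection

The two targets in [6] are *NodeInfo*, the data attached to a person's vertex, and *LinkInfo*, the fact that two people are connected by a path. The adversary's confidence in either must be at most $1/k$.

### 1.3 Related Work

The closest work is [6]. It calls a graph *$k$-isomorphic* if it is a disjoint union of $k$ isomorphic graphs. Its Theorem 2 says that such graphs are $k$-secure, and its Theorem 3 gives the converse for graphs with at most $k$ components. Its Theorem 1 proves NP-hardness by a reduction in which $k=n/3$. Our proof of necessity reuses its idea of taking a whole component as a NAG.

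The models of $k$-automorphism [16] and $k$-symmetry [15] protect against node re-identification. Mauw, Ramírez-Cruz and Trujillo-Rasua [13] show that $k$-symmetry is sufficient but not necessary in their model of active attacks. Nobari et al. [14] limit the disclosure of short paths and give heuristics. For the different requirement of degree anonymity by deletions, NP-hardness for $k=2$ and inapproximability within $n^{1-\varepsilon}$ are known [2, 3]. We know of no earlier full characterization of $k$-security, and of no tight bounds on its cost or approximability.

Our algorithm combines the separators of Lipton and Tarjan [12] with sparse universal graphs. For bounded degree, these are due to Bhatt et al. [4] for trees and, with linear size, to Capalbo [5] for planar graphs. Our lower bounds use counting, in the spirit of the proof by Erdős and Rényi [7] that random graphs are far from symmetric. One of our reductions uses the standard blow-up of a graph.

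### 1.4 Challenges and Contributions

Example 1 shows that security does not require symmetry. This makes lower bounds difficult. A single component can conceal many different components, so its edits cannot be charged separately to each of them. Instead, we bound the number of patterns that a component with few added edges can contain.

In the model of Section 2, our contributions are the following.

1. We characterize $k$-security for all graphs and all $k$ (Theorems 2 and 3).
2. For fixed maximum degree $\Delta$ and $2\le k\le n/\log^3n$, we show that the worst-case cost is $\Theta(\sqrt{kn})$ for forests with $\Delta\ge3$ and $\Theta(k^{1/3}n^{2/3})$ for planar graphs with $\Delta\ge4$ (Theorem 4).
3. We show that $k$-isomorphism can cost $\Omega(n/\log n)$ in these classes (Theorem 5). For fixed $k$ it can thus exceed the optimum by a factor $\Omega(\sqrt n/\log n)$.
4. We strengthen NP-hardness to every fixed $k\ge2$, with gaps of optimal exponent (Theorem 1).

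Section 2 defines the problem. Section 3 gives the characterization, Section 4 the algorithm, and Section 5 the lower bounds. Section 6 concludes, and the Appendix contains the reductions.

## 2. PRELIMINARIES AND PROBLEM DEFINITION

Graphs are finite, simple and nonempty, and logarithms are binary. An *embedding* of $Q$ in $H$ is an injection $V(Q)\to V(H)$ that maps edges to edges. We write $Q\preceq H$ if one exists. An embedding of a graph in itself is an automorphism, and two graphs that embed in each other are isomorphic.

*Definition* 1 (CANDIDATES). *A NAG is a pair $(Q,v)$ with $Q$ connected and $v\in V(Q)$. Its candidate set in $H$ is the set of images of $v$ under embeddings of $Q$ in $H$. Given two NAGs with nonempty candidate sets, the adversary places the two targets independently and uniformly in these sets.*

*Definition* 2 (K-SECURITY). *A graph $H$ is $k$-secure if both of the following hold.*

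1. *(NodeInfo) Every nonempty candidate set has at least $k$ vertices.*
2. *(LinkInfo) For any two NAGs with nonempty candidate sets, the targets are placed in the same component with probability at most $1/k$.*

These are the probabilities computed in the proofs of Theorems 2 and 3 of [6]. Condition 2 is equivalent to requiring the bound $1/k$, for every $p$, for paths of length *at most* $p$.

The wording of Definition 4 in [6] could also refer to paths of length *exactly* $p$. Under that reading Theorem 3 of [6] would fail for $k\ge2$. In a cycle on $2k$ vertices, every nonempty candidate set is the whole cycle, and each exact length has probability at most $1/k$.

To cover that reading as well, we call $H$ *weakly $k$-secure* if it satisfies condition 1 and any two targets are placed on adjacent vertices with probability at most $1/k$. Security under either reading follows from $k$-security and implies weak $k$-security.

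*Definition* 3 (COST). *For graphs $G,H$ on the same $n\ge k$ vertices, let $ED(G,H)=|E(G)\triangle E(H)|$. Let $\mathrm{cost}_k(G)$ be the minimum of $ED(G,H)$ over all $k$-secure $H$. Edges of $E(H)\setminus E(G)$ are called added, and edges of $E(G)\setminus E(H)$ deleted.*

The output $H$ need not be planar or of bounded degree when $G$ is. The main objective in [6] first minimizes $\big||E(H)|-|E(G)|\big|$ and then $ED(G,H)$. Our lower bounds hold for every secure $H$, and our algorithm preserves the number of edges whenever $|E(G)|\ge k$. So for such inputs the results apply to that objective too.

THEOREM 1 (HARDNESS). *Fix $k\ge2$ and $\varepsilon>0$.*

*(a) It is NP-hard to distinguish $n$-vertex graphs $G$ that are $k$-secure from those for which every weakly $k$-secure $H$ has $ED(G,H)>n^{2-\varepsilon}$.*

*(b) The same holds for planar graphs of maximum degree 5, with $n^{2/3-\varepsilon}$ in place of $n^{2-\varepsilon}$.*

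PROOF. The reductions, from CLIQUE and HAMILTONIAN CYCLE, are in the Appendix. □

COROLLARY 1. *For fixed $k\ge2$, recognizing $k$-secure graphs is NP-complete. Unless P = NP, no polynomial-time algorithm always returns a $k$-secure $H$ with $ED(G,H)\le\rho(n)\,\mathrm{cost}_k(G)+n^{2-\varepsilon}$, for any function $\rho$ and fixed $\varepsilon>0$.*

PROOF. By Corollary 2 below, $k$ embeddings per component certify security. A recognition algorithm, or an algorithm with the stated guarantee, would separate the two cases of Theorem 1(a). □

The exponent 2 is optimal because $\mathrm{cost}_k(G)\le|E(G)|$. The exponent $2/3$ is optimal by Theorem 4.

## 3. K-CONTAINMENT

*Definition* 4 (K-CONTAINMENT). *A graph $H$ is $k$-contained if every component $D$ of $H$ embeds in at least $k$ components of $H$, counting $D$ itself. A component is maximal if every component in which it embeds is isomorphic to it.*

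THEOREM 2 (SOUNDNESS). *Every $k$-contained graph is $k$-secure.*

PROOF. Let $C$ be the nonempty candidate set of a NAG, and put $C_D=C\cap V(D)$ for each component $D$. Since the NAG is connected, an embedding that sends its marked vertex into $D$ lies entirely in $D$. Hence an embedding of $D$ in a component $D'$ maps $C_D$ injectively into $C_{D'}$. There are at least $k$ such components $D'$, so
$$|C|\ge k\,|C_D|\qquad\text{for every }D.$$
Taking $D$ with $C_D\ne\emptyset$ gives NodeInfo security. If $C'$ is the candidate set of a second target, the two targets share a component with probability
$$\sum_D\frac{|C_D|}{|C|}\cdot\frac{|C'_D|}{|C'|}\le\frac1k\sum_D\frac{|C'_D|}{|C'|}=\frac1k.\qquad\square$$

THEOREM 3 (NECESSITY). *In a $k$-secure graph, every maximal component occurs at least $k$ times up to isomorphism. Every graph with this property is $k$-contained.*

PROOF. Suppose that a maximal component $D$ occurs $m$ times. Choose $v\in V(D)$ and use the NAG $(D,v)$ for both targets. By maximality, all candidates lie in the $m$ copies of $D$, and each copy has equally many. The targets therefore share a component with probability $1/m$, so $m\ge k$. For the second statement, every component embeds in some maximal component, and hence in all its copies. □

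COROLLARY 2 (CHARACTERIZATION). *For every graph $H$ and integer $k\ge1$, the following are equivalent: $H$ is $k$-secure; $H$ is $k$-contained; every maximal component of $H$ occurs at least $k$ times.*

This contains Theorems 2 and 3 of [6]. A $k$-isomorphic graph is $k$-contained, and a $k$-secure graph with at most $k$ components consists of $k$ copies of a maximal one. Corollary 2 of [6] asserts that any component with the most vertices occurs $k$ times. Example 1 shows that ties must be broken there, for instance by the number of edges.

The next lemma records what NodeInfo security alone implies.

LEMMA 1. *Let $H$ satisfy NodeInfo security with $k=2$. For every component $D$ and every $P\subseteq V(D)$, some embedding of $D$ in $H$ moves at least half of the vertices of $P$.*

PROOF. An embedding in another component moves every vertex. If there is none, the candidate set of $(D,v)$ is the orbit of $v$ under $\mathrm{Aut}(D)$, so every orbit has at least two vertices. A uniformly random automorphism then moves each vertex with probability at least $1/2$. □

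## 4. ALGORITHM

Let $\alpha=0$ when the inputs are forests, and $\alpha=1/2$ when they are planar graphs. Put
$$\Phi=k\,(n/k)^{1/(2-\alpha)}=\begin{cases}\sqrt{kn},&\alpha=0,\\ k^{1/3}n^{2/3},&\alpha=1/2.\end{cases}$$
For $k\le n/\log^3n$ we have
$$\Phi^{2-\alpha}=k^{1-\alpha}n\qquad\text{and}\qquad\Phi\le n/\log n.\tag{1}$$

THEOREM 4 (OPTIMAL COST). *Fix $\Delta\ge3$ for forests, or $\Delta\ge4$ for planar graphs. For sufficiently large $n$ and $2\le k\le n/\log^3n$, the maximum of $\mathrm{cost}_k(G)$ over the $n$-vertex graphs of the class with maximum degree at most $\Delta$ is $\Theta(\Phi)$. The constants depend only on $\Delta$. If $|E(G)|\ge k$, the upper bound is attained with $|E(H)|=|E(G)|$.*

The upper bound is Lemma 2, and the lower bound is Lemma 5.

### 4.1 Pieces and Hosts

We cut the graph into small pieces and build $k$ identical hosts, each containing every piece. Let $t=\lceil(n/k)^{1/(2-\alpha)}\rceil$, so that $n/t^{1-\alpha}\le kt\le2\Phi$. We use two known facts, with constants $\gamma_1,\gamma_2$ that depend only on $\Delta$.

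*Separators.* An $n$-vertex planar graph has a set of $O(n/\sqrt t)$ vertices, computable in polynomial time, whose removal leaves components of at most $t$ vertices [12]. In a forest $n/t$ vertices suffice: root the trees, and repeatedly remove a lowest vertex whose current subtree has more than $t$ vertices. In both cases at most $\gamma_1kt$ edges are incident with the removed vertices.

*Universal graphs.* There is an explicit graph $U_t$ with at most $\gamma_2t$ edges in which every planar graph with at most $t$ vertices and maximum degree at most $\Delta$ embeds [5]. We only embed connected graphs, so we discard isolated vertices and assume $|V(U_t)|\le2\gamma_2t$.

Put $u=\lceil\gamma_1+2\gamma_2+2\Delta+3\rceil\,t$ and $e=(\Delta+1)u$. Then $|V(U_t)|\le u$ and $|E(U_t)|\le e\le\binom u2$. So we can extend $U_t$ to a graph $U$ with exactly $u$ vertices and $e$ edges. Since $ke=O(\Phi)$, (1) gives $2ke\le n$ for large $n$.

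**Algorithm 1 Cut and Host**

```
Input: A graph G with m edges, and an integer k.
Output: A k-secure graph H on V(G).
1. if m < k, return the edgeless graph;
2. if m < ke, return a matching of m edges plus isolated vertices;
3. delete the edges incident with the separator;
4. choose disjoint sets W_1, ..., W_k of u vertices each,
   and delete all edges incident with them;
5. delete further edges until exactly ke have been deleted;
6. place a copy of U on each W_i, and return the result;
```

### 4.2 Analysis and Discussion

LEMMA 2. *Under the assumptions of Theorem 4, Algorithm 1 returns a $k$-secure $H$ with $ED(G,H)\le2ke=O(\Phi)$. If $m\ge k$, then $|E(H)|=m$.*

PROOF. The outputs of Lines 1 and 2 are $k$-contained and cost at most $2m<2ke$. The matching exists because $2ke\le n$.

Now let $m\ge ke$. Lines 3 and 4 delete at most $\gamma_1kt+\Delta ku\le ke$ edges, so Line 5 can be carried out. Line 6 inserts exactly $ke$ edges. This gives the edge count and the bound on $ED$.

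A component outside the sets $W_i$ is a subgraph of $G$ with at most $t$ vertices, so it embeds in a component of each copy of $U$. A component inside some $W_i$ occurs at least $k$ times. Thus $H$ is $k$-contained, and Theorem 2 applies. □

Given $U_t$, which depends only on $t$ and $\Delta$, the algorithm runs in polynomial time. It performs no subgraph isomorphism test.

*Induced matching.* If NAGs are matched as induced subgraphs, the proofs of Theorems 2 and 3 hold verbatim with induced embeddings. Induced containment implies containment, so the lower bound $\Omega(\Phi)$ persists.

For the upper bound, Esperet, Joret and Morin [8] give a graph with $t^{1+o(1)}$ vertices and edges that contains every $t$-vertex planar graph as an induced subgraph. Use it as $U$ in Lines 3, 4 and 6, or delete all edges if $k$ copies do not fit. This costs $\Phi\cdot n^{o(1)}$.

*Limits of the model.* Definition 2 does not cover an adversary who knows the algorithm and disregards the hosts. Nor does it cover one who knows that a NAG is an entire component. Against the latter, the proof of Theorem 3 forces every component to occur $k$ times, and Theorem 5(a) below applies.

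## 5. LOWER BOUNDS

### 5.1 The Hard Inputs

Take an $r\times c$ grid, with $r=1$ if $\alpha=0$ and $r=c$ if $\alpha=1/2$. Choose $c$ as large as possible subject to $N:=rc\le n/8$. Then $N\ge n/9$ for large $n$. We call the grid vertices *hubs*. There are $M=N-r$ horizontal edges.

For a word $w\in\{2,3\}^M$, define $G_w$ as follows.

- Replace each vertical edge by a path of length 4.
- Give each horizontal edge $x$ two private vertices, and replace it by a path of length $w(x)$. If $w(x)=2$, the second private vertex stays isolated. We call these horizontal paths *links*.
- Attach leaves to each hub of degree less than 3 until its degree is 3.

This uses at most $8N$ vertices, and we add isolated vertices to reach $n$. The vertex set does not depend on $w$. The graph is a forest of maximum degree 3 if $r=1$, and is planar of maximum degree 4 otherwise. The hubs are exactly its vertices of degree at least 3.

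Let $H$ be a graph on the same vertices. A link is *intact* if $H$ retains its edges and all edges of $G_w$ at its two hubs. A deleted edge spoils at most two links, and if it spoils two, they share a hub.

LEMMA 3 (RIGIDITY). *Let $x$ be an intact link, and let $\varphi$ embed its component of $H$ in $H$. If $\varphi(x)$ contains no endpoint of an added edge, then $\varphi(x)$ is a link of length $w(x)$.*

PROOF. Every edge of $H$ at a vertex of $\varphi(x)$ belongs to $G_w$. The ends of $\varphi(x)$ have degree at least 3, so they are hubs. The only paths of length 2 or 3 between hubs of $G_w$ are the links. □

LEMMA 4. *Partition the vertices of the $r\times c$ grid into nonempty classes of sizes $h_1,h_2,\dots$, with at most $B$ edges between different classes. Then $\sum_ih_i^\alpha\le B+r$.*

PROOF. If $r=1$, there are at most $B+1$ classes. Let $r=c$. A class of size $h$ that meets $a$ rows and $b$ columns spans at most $(h-a)+(h-b)\le2h-2\sqrt h$ edges, because $ab\ge h$. Summing gives $2c^2-2c-B\le2c^2-2\sum_i\sqrt{h_i}$. □

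Let $h(D)$ be the number of hubs in a component $D$ of $H$. If neighboring hubs lie in different components, the path joining them has lost an edge. So $ED(G_w,H)\le B$ implies
$$\sum_{D:\,h(D)\ge1}h(D)^\alpha\le B+r.\tag{2}$$

### 5.2 The Cost of k-Security

LEMMA 5. *Let $2\le k\le n/\log^3n$ and $B=\lfloor10^{-5}\Phi\rfloor$. All but a $2^{-\Omega(n)}$ fraction of the words $w$ satisfy $\mathrm{cost}_k(G_w)>B$.*

PROOF. Assume that $n$ is large, so that $r\le B$ and $3B\le N/4$. Call $w$ *cheap* if $\mathrm{cost}_k(G_w)\le B$. For each cheap word fix a $k$-secure $H$ that witnesses this. We count the cheap words by describing a large part of each word in terms of the rest.

*Step 1: large components hold many links.* At least $M-2B\ge3N/4$ links are intact. A *run* is a maximal sequence of consecutive intact links in a row. The runs are vertex-disjoint paths of $H$, and there are at most $r+2B\le3B$ of them.

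Let $\lambda(D)$ be the number of intact links in a component $D$. Assigning each link to its left hub shows that $\lambda(D)\le h(D)$. Call $D$ *large* if $\lambda(D)\ge T:=400B/k$. By (1) and (2), the number of intact links in the other components is at most
$$T^{1-\alpha}\sum_{D:\,h(D)\ge1}h(D)^\alpha\le\frac{800\,B^{2-\alpha}}{k^{1-\alpha}}\le0.008\,n\le N/4.$$
So the large components hold at least $N/2$ intact links.

*Step 2: choosing hosts.* By Theorem 3, each large $D$ embeds in at least $k-1$ other components. Among these choose a host $f(D)$ with the fewest added edges, and fix an embedding $\varphi_D$ of $D$ in it. The number $b(D)$ of added edges in $f(D)$ satisfies
$$b(D)\le\frac B{k-1}\le\frac{2B}k\le\frac{\lambda(D)}{200}.\tag{3}$$

Color the components red or blue uniformly and independently. Let $\mathcal S$ be the set of large red components with a blue host. Each large component lies in $\mathcal S$ with probability $1/4$. Hence we can fix a coloring for which the set $J$ of intact links in members of $\mathcal S$ has $|J|\ge N/8$. No host of a member of $\mathcal S$ contains an edge of a link in $J$.

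*Step 3: the record.* The *record* of $w$ consists of:

- (i) the set $E^*=E(G_w)\triangle E(H)$;
- (ii) for each run in $J$, its two end hubs, the least vertex of its component $D$, and the image of its left end under $\varphi_D$;
- (iii) the values of $w$ outside $J$.

There are at most $n^{2B}$ choices for (i) and at most $(n^4+1)^{3B}\le n^{15B}$ for (ii). Part (ii) determines the positions in $J$ and their grouping by component. There are then $2^{M-|J|}$ choices for (iii).

Let $E_J$ be the set of edges of the links in $J$. It is disjoint from $E^*$, so
$$E(H)\setminus E_J=(E(G_w)\setminus E_J)\,\triangle\,E^*.$$
The record determines the right side. For $D\in\mathcal S$, the host $f(D)$ is a component of $H-E_J$, and (ii) names one of its vertices. So the record determines $f(D)$ and its added edges.

*Step 4: few words share a record.* Fix a record and one of its groups. It corresponds to a component $D\in\mathcal S$ with $\lambda$ intact links in $s$ runs, whose host has $b$ added edges. We claim that $w$ has at most $2^{s+\lambda/2}$ possible restrictions to these links. It suffices to count their possible images under $\varphi_D$, since an image determines the length.

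First specify which added edges lie on the images of the runs. There are at most $2^b$ choices. The images are disjoint paths, so these edges and the original edges of the host form a graph of maximum degree at most 6.

Call a link of the group *dirty* if its image contains an endpoint of an added edge, and *clean* otherwise. A vertex lies on the images of at most two links, so by (3) at most $4b\le\lambda/50$ links are dirty. Specify the dirty links. The number of choices is at most
$$\sum_{i\le\lambda/50}\binom\lambda i\le(50\mathrm e)^{\lambda/50}\le2^{0.15\lambda}.$$

Now trace the image of each run from its recorded starting vertex.

- The image of a dirty link has at most $6^2+6^3=252$ possibilities.
- By Lemma 3, the image of a clean link is one of the at most two links at the current hub. That link lies in the host, so it is outside $J$ and (iii) gives its length.
- If a clean link follows a clean link, one of these two links has just been used, so the image is forced.

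At most $s+4b$ clean links do not follow a clean link. The total number of possibilities is therefore at most
$$2^b\cdot2^{0.15\lambda}\cdot252^{4b}\cdot2^{s+4b}\le2^{s+0.15\lambda+37b}\le2^{s+\lambda/2},$$
using (3). This proves the claim.

Multiplying over the groups, at most $2^{3B+|J|/2}$ cheap words share a record. The number of cheap words is thus at most
$$n^{17B}\,2^{3B}\,2^{M-N/16}\le2^{\,M-N/16+20B\log n}\le2^{\,M-n/144+n/5000},$$
where the last step uses (1) and $N\ge n/9$. □

Lemmas 2 and 5 prove Theorem 4.

### 5.3 The Cost of Symmetry and of Weak Security

THEOREM 5. *For a $1-o(1)$ fraction of the words $w$, the following hold for every graph $H$ on $V(G_w)$.*

*(a) If no vertex is fixed by all automorphisms of $H$, then $ED(G_w,H)=\Omega(n/\log n)$. This applies to every $k$-isomorphic $H$ with $k\ge2$.*

*(b) If $H$ satisfies NodeInfo security with $k=2$, then $ED(G_w,H)=\Omega\big((n/\log n)^{1/(2-\alpha)}\big)$.*

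PROOF. Let $\ell=\lceil6\log N\rceil$. A *window* is a sequence of $\ell$ consecutive links of a row, read in either direction. There are at most $2N$ windows.

Take $w$ uniformly at random. Two different windows have the same sequence of lengths only if $\ell$ equalities between letters of $w$ hold, of which at most one is trivial. The other equalities group at least $\ell-1$ letters into classes of size at least 2. So they hold with probability at most $2^{-(\ell-1)/2}$. By a union bound, all windows have different sequences with probability $1-O(1/N)$. Fix such a $w$.

Choose $W=r\lfloor c/(\ell+1)\rfloor=\Omega(n/\log n)$ vertex-disjoint windows, and let $B=ED(G_w,H)$. Call a chosen window *good* if all its links are intact. At least $W-B$ windows are good.

Consider an embedding in $H$ of a union of components of $H$. At most $2B$ good windows in its domain have an endpoint of an added edge in their image. By Lemma 3, every other good window in its domain is mapped to a window with the same sequence, and hence to itself. So the embedding moves the first hubs of at most $2B$ good windows.

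(a) A uniformly random automorphism of $H$ moves each vertex with probability at least $1/2$. Hence $(W-B)/2\le2B$, that is, $B\ge W/5$.

(b) By Lemma 1, a component $D$ contains at most $4B$ good windows. It also contains at most $h(D)$. Now (2) gives
$$W-B\le(4B)^{1-\alpha}(B+r).$$
For $r=1$ this yields $B=\Omega(\sqrt W)$. For $r=c\le\sqrt n$, the assumption $B\le W^{2/3}/4$ would give $W\le W^{2/3}/4+W/4+W^{1/3}\sqrt n$, which is false for large $n$. □

By Lemma 2 and part (b), for fixed $k$ the exponents $1/2$ and $2/3$ are also correct under the exact-length reading of LinkInfo.

## 6. CONCLUSIONS

In the subgraph attack model of Section 2, the condition that is both necessary and sufficient for $k$-security is $k$-containment. For fixed $k$, it can be polynomially cheaper than $k$-isomorphism on forests and planar graphs of bounded degree. We have determined its worst-case cost on these classes up to constant factors for $2\le k\le n/\log^3n$. We leave open the cost for larger $k$, its dependence on the maximum degree, and its behavior on real social networks.

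## 7. REFERENCES

[1] L. Backstrom, C. Dwork, and J. Kleinberg. Wherefore art thou r3579x? Anonymized social networks, hidden patterns, and structural steganography. In *WWW*, 2007.

[2] C. Bazgan, R. Bredereck, S. Hartung, A. Nichterlein, and G. J. Woeginger. Finding large degree-anonymous subgraphs is hard. *Theoretical Computer Science*, 2016.

[3] C. Bazgan and A. Nichterlein. Parameterized inapproximability of degree anonymization. In *IPEC*, 2014.

[4] S. N. Bhatt, F. R. K. Chung, F. T. Leighton, and A. L. Rosenberg. Universal graphs for bounded-degree trees and planar graphs. *SIAM J. Discrete Math.*, 2(2):145–155, 1989.

[5] M. Capalbo. Small universal graphs for bounded-degree planar graphs. *Combinatorica*, 22:345–359, 2002.

[6] J. Cheng, A. W.-C. Fu, and J. Liu. K-isomorphism: privacy preserving network publication against structural attacks. In *SIGMOD*, 2010.

[7] P. Erdős and A. Rényi. Asymmetric graphs. *Acta Math. Acad. Sci. Hungar.*, 14:295–315, 1963.

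[8] L. Esperet, G. Joret, and P. Morin. Sparse universal graphs for planarity. *J. London Math. Soc.*, 2023. arXiv:2010.05779.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[10] M. R. Garey, D. S. Johnson, and R. E. Tarjan. The planar Hamiltonian circuit problem is NP-complete. *SIAM J. Comput.*, 5(4):704–714, 1976.

[11] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[12] R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 9(3):615–627, 1980.

[13] S. Mauw, Y. Ramírez-Cruz, and R. Trujillo-Rasua. Preventing active re-identification attacks on social graphs via sybil subgraph obfuscation. arXiv:2007.05312, 2020.

[14] S. Nobari, P. Karras, H. Pang, and S. Bressan. L-opacity: linkage-aware graph anonymization. In *EDBT*, 2014.

[15] W. Wu, Y. Xiao, W. Wang, Z. He, and Z. Wang. K-symmetry model for identity anonymization in social networks. In *EDBT*, 2010.

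[16] L. Zou, L. Chen, and M. T. Özsu. K-automorphism: a general framework for privacy preserving network publication. In *VLDB*, 2009.

## 8. APPENDIX

We may assume $\varepsilon<1/2$. In both reductions, $G$ is the disjoint union of $k$ copies of a connected graph $X$ and one connected graph $Y$. If $Y\preceq X$, then $G$ is $k$-secure by Theorem 2.

PROOF. (Theorem 1(a)) We reduce from CLIQUE, which is NP-complete [9, 11].

INSTANCE: A graph $F$ and a positive integer $q\le|V(F)|$.

QUESTION: Does $F$ contain $K_q$?

By adding universal vertices and increasing $q$, we may assume that $F$ is connected and $q\ge4$. Put $a=(k+1)|V(F)|$ and $t=(37a^2)^{\lceil1/\varepsilon\rceil}$. Obtain $X$ from $F$, and $Y$ from $K_q$, by replacing each vertex with an independent class of $t$ vertices and each edge with a complete bipartite graph. Then $G$ has $n\le at$ vertices, which is polynomial, and $n^{2-\varepsilon}\le t^2/37$.

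If $F$ contains $K_q$, then $Y\preceq X$. Suppose it does not. Then the $q$-cliques of $G$ are exactly the $t^q$ *transversals* of $Y$, the sets with one vertex from each class. Let $ED(G,H)=\beta t^2$ with $\beta<1/36$. It suffices to show that $H$ is not weakly 2-secure.

Say that a transversal *survives* if it is a clique of $H$. Each edge of $Y$ lies in a uniformly random transversal with probability $1/t^2$. Take two independent uniform transversals. With probability at least $1-3\beta$, both survive and the first vertex of one is adjacent in $H$ to the second vertex of the other.

Let $p_D$ be the probability that a random transversal survives and lies in the component $D$ of $H$. We have shown that $\sum_Dp_D^2\ge1-3\beta$. Since $\sum_Dp_D\le1$, some $D$ has $p_D\ge1-3\beta$. Fix this $D$, and put $P=V(D)\cap V(Y)$ and $y=qt$.

Let $\varphi$ be any embedding of $D$ in $H$. It maps at most $\beta t^2$ edges to added edges. So at least $(1-4\beta)t^q$ surviving transversals in $D$ are mapped to cliques of $G$, and their images are distinct transversals. A random vertex of a random transversal is uniform in $V(Y)$, and therefore
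$$|\varphi(P)\cap V(Y)|\ge(1-4\beta)y>y/2.\tag{4}$$
This also holds for the identity, so $\varphi(P)$ meets $P$. Hence $\varphi$ maps $D$ to itself. It follows that the candidate set of each NAG $(D,v)$ is the orbit of $v$ under $\mathrm{Aut}(D)$.

Let $\sigma,\sigma'\in\mathrm{Aut}(D)$. At least $3y^2/4$ ordered pairs of vertices of $Y$ are adjacent in $G$. At most $2\beta t^2\le\beta y^2$ of them lose their edge. By (4), at most $8\beta y^2$ of them lie outside $\sigma(P)\times\sigma'(P)$. Since $3/4-9\beta>1/2$ and $|P|\le y$, more than half of the pairs $(v,v')\in P^2$ have $\sigma(v)$ adjacent to $\sigma'(v')$ in $H$.

Average over independent uniform $\sigma,\sigma'$. Some fixed pair $(v,v')$ then has adjacent images with probability greater than $1/2$. These images are independent and uniform in the candidate sets of $(D,v)$ and $(D,v')$. So $H$ is not weakly 2-secure. □

PROOF. (Theorem 1(b)) We reduce from the following NP-complete problem [10].

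INSTANCE: A connected cubic planar graph $F_0$.

QUESTION: Does $F_0$ have a Hamiltonian cycle?

Replace one vertex of $F_0$ by a $K_4$, attaching its three edges to different vertices of the $K_4$. The resulting graph $F$ is planar, has maximum degree 4, and has an odd number $L$ of vertices. A Hamiltonian cycle of $F$ uses exactly two of the three attaching edges, and $K_4$ has a Hamiltonian path between any two vertices. So $F$ is Hamiltonian if and only if $F_0$ is. We may assume that $L$ is large in terms of $k$ and $\varepsilon$.

Put $a=\lceil1/\varepsilon\rceil$, $c=L^a$, $N=c^2$ and $\ell=\lceil\log N\rceil$. Give the vertices $i$ of the $c\times c$ grid distinct $\ell$-element sets $S_i\subseteq\{1,\dots,2\ell\}$. The *tag* $Z_i$ consists of:

- a path $p^i_0p^i_1\cdots p^i_{2\ell+1}$ with $p^i_{2\ell+1}=i$;
- a cycle of length $L$ that meets the path only in $p^i_0$;
- a leaf attached to $p^i_j$ for each $j\in S_i$.

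Let $Y$ be the grid together with these vertex-disjoint tags. Define $X$ in the same way, but with a copy of $F$ in place of each cycle and a leaf at every $p^i_j$ with $1\le j\le2\ell$. Then $G$ is planar with maximum degree 5, and
$$n\le(k+1)N(L+4\ell+1)\le L^{2a+2}.$$
Hence $n^{2/3-\varepsilon}\le L^{4a/3-2/3}\le N^{2/3}/8$.

If $F$ is Hamiltonian, then $Y\preceq X$. Suppose it is not. We claim that every embedding of $Z_i$ in $G$ fixes $p^i_0$.

Grids have no odd cycles, so the only $L$-cycles of $G$ are those of the tags in $Y$. Let the cycle of $Z_i$ be mapped to that of $Z_{i'}$. Comparing degrees shows that $p^i_0$ is mapped to $p^{i'}_0$. A vertex of degree at least 2 cannot be mapped to a leaf, so by induction $p^i_j$ is mapped to $p^{i'}_j$ for all $j\le2\ell$. Comparing degrees again gives $S_i\subseteq S_{i'}$. Thus $i=i'$, which proves the claim.

Let $H$ be weakly $k$-secure, and put $B=ED(G,H)$. At least $N-B$ tags lose no edge. For a component $D$ of $H$, let $\tau(D)$ be the number of these tags in $D$, and let $h(D)\ge\tau(D)$ be the number of grid vertices of $Y$ in $D$.

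By Lemma 1, some embedding of $D$ in $H$ moves $p^i_0$ for at least $\tau(D)/2$ of these tags. By the claim, the image of each such tag uses an added edge. The images are disjoint, so $\tau(D)\le2B$. Lemma 4 for the square grid now gives
$$N-B\le\sum_D\tau(D)\le\sqrt{2B}\sum_D\sqrt{h(D)}\le\sqrt{2B}\,(B+c).$$
If $B\le N^{2/3}/8$, the left side is at least $7N/8$, while the right side is at most $N/16+N^{5/6}/2<7N/8$. Hence $B>N^{2/3}/8\ge n^{2/3-\varepsilon}$. □
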